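\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{Active Learning Multivariate Polynomial Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Eliezer, Hopkins, Yang, and Yu showed that derivative queries make univariate polynomial threshold functions (PTFs) actively learnable, and asked whether any natural queries do the same in several variables. We show that there is a sharp transition between two variables and three. Degree-$d$ bivariate PTFs can be learned under every distribution with $\poly(d)\log(1/\eps\delta)$ queries, each involving at most \emph{three} sample points, and the algorithm runs in polynomial time. Three is optimal among finite sets of algebraic queries. In $m\ge3$ variables and degree $d\ge2$, the number of points that such queries must involve is $\binom{m+d}{m}$ up to a factor of five. In five or more variables, we prove a lower bound that grows with the degree for every finite query set, however its answers depend on the classifier.
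\end{abstract}

\section{Introduction}
A learner who chooses which examples to have labeled can locate a threshold among $n$ points on a line with about $\log n$ questions. For intervals or halfplanes, the same learner may have to ask about every point \cite{Das}. Kane, Lovett, Moran, and Zhang (KLMZ) \cite{KLMZ} proposed recovering the exponential saving with slightly richer questions. Comparisons between two examples achieve this for halfplanes, although not for halfspaces in $\R^3$.

Ben-Eliezer, Hopkins, Yang, and Yu (BHYY) \cite{BHYY} brought this program to \emph{polynomial threshold functions}. They proved that a univariate PTF of degree $d$ can be learned on $n$ points from $O(d^3\log n)$ signs of derivatives. They also proved that signs of the gradient and Hessian give no saving even for quadratics in two variables, and left open whether some other natural query set handles multivariate PTFs.

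Some restriction on queries is needed for this question to have content, since a learner with arbitrary yes/no questions can simply halve the set of possible labelings. Labels, comparisons, and derivative queries share two features. They come from a finite list fixed before the data is seen, and each involves only a few sample points. We keep the first feature and use the second, the \emph{arity}, to measure how complicated a query set is. In these terms, BHYY showed that arity one suffices on the line in every degree. In which dimensions can the arity stay bounded as the degree grows?

It can in the plane. We give an efficient learner that compares a derivative at two points, after weighting by their distances from a third. From dimension three on, no algebraic queries of bounded arity work. A query must then involve about as many points as the polynomial has coefficients.

\subsection{Background}
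Let $H^m_d$ be the space of real polynomials of degree at most $d$ in $m$ variables, and let $N=\binom{m+d}{m}$ be its dimension. The label of $p\in\R^m$ under $f\in H^m_d$ records whether $f(p)\ge0$. In \emph{perfect learning}, the learner receives any $n$ points and must label all of them without error. We write $q(n)$ for its expected number of queries in the worst case. In active PAC learning, the learner draws unlabeled points from an unknown distribution and must reach error $\eps$ with probability $1-\delta$.

A \emph{query of arity $k$} is any finite-valued function of $f$ and of $k$ sample points. It is \emph{algebraic} if its answer is determined by the signs of finitely many real polynomials in the coefficients of $f$ and the coordinates of the points. This covers labels, comparisons, and all polynomial inequalities among derivatives. By quantifier elimination it also covers, for example, comparisons of distances to the decision boundary.

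A finite query set gives either $q(n)=O(\log n)$ or $q(n)=\Omega(n)$ (Section~\ref{sec:prelims}). We define $\kappa(m,d)$ to be the least arity of a finite set of algebraic queries that gives $q(n)=O(\log n)$ for $(\R^m,H^m_d)$.

\subsection{Results}
Our first result answers the question of BHYY in two variables. An \emph{anchored comparison} takes sample points $o,p,q$ and asks whether
\[
|x(p)-x(o)|^{s}\,\Big|\frac{\partial^jf}{\partial y^j}(p)\Big|\ \le\ \Big(1+\frac1M\Big)\,|x(q)-x(o)|^{s}\,\Big|\frac{\partial^jf}{\partial y^j}(q)\Big|,
\]
or the same question with the coordinates $x$ and $y$ exchanged. Here $0\le j\le d$, the number $M=O(d^2)$ is fixed, and $s$ is a fraction described by $O(\log d)$ bits.

\begin{theorem}[Perfect Learning Bivariate PTFs (Theorem~\ref{thm:plane})]\label{thm:intro-plane}
With derivative queries and anchored comparisons, $(\R^2,H^2_d)$ can be perfectly learned in
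\[
q(n)\le\poly(d)\log n
\]
expected queries, and actively PAC learned in $\poly(d)\log(1/\eps\delta)$ queries. The same holds if the weights $|x(\cdot)-x(o)|^s$ are rounded down to powers of two. In that case, the perfect learner takes expected time $\tilde O(n)\cdot\poly(d,\ell)$ on points with $\ell$-bit rational coordinates.
\end{theorem}

The query bound needs no assumption on margin, bit length, or distribution. We have not tried to optimize the power of $d$. Our second result determines the necessary arity in every dimension, exactly or up to an absolute constant.

\begin{theorem}[The Arity of Active Learning PTFs]\label{thm:main}
For every $d\ge2$,
\[
\kappa(1,d)=1,\qquad \kappa(2,d)=3,\qquad\text{and}\qquad \frac15\binom{m+d}{m}\le\kappa(m,d)\le\binom{m+d}{m}\quad\text{for all }m\ge3.
\]
For fixed $m\ge3$ and $d\to\infty$, we have $\kappa(m,d)=(1-o(1))\binom{m+d}{m}$.
\end{theorem}

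The first equality is the theorem of BHYY. So the required arity is $1$ on the line, $3$ in the plane, and about $d^3/6$ in space. Any smaller arity forces $\Omega(n)$ queries for perfect learning and $\Omega(1/\eps)$ for PAC learning.

One might hope to avoid the lower bound with non-algebraic queries, which could for instance read digits of the coefficients of $f$. In five or more variables, these do not give bounded arity either.

\begin{theorem}[No Queries of Small Arity Learn PTFs (Theorem~\ref{thm:arbitrary})]\label{thm:intro-arbitrary}
Let $m\ge5$, $d\ge1$, and $k\le\binom{m+d-4}{d}$. With any finite query set of arity $k$, perfectly learning $(\R^m,H^m_d)$ requires
\[
q(n)\ge n/k.
\]
\end{theorem}

The queries need not be measurable, and the query set may depend on $n$. The theorem covers halfspaces, for which it rules out arity $m-3$. Whether non-algebraic queries of bounded arity can succeed in three or four variables remains open, as does the case of non-algebraic queries of arity at most two in the plane.

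\subsection{Related work}
\paragraph{Active Learning Halfspaces:} A PTF is a halfspace in $\R^N$, so point location algorithms \cite{Meiser,KLM,HKLM} learn it with $\poly(N)\log n$ linear queries. The generalized comparisons of Kane, Lovett, and Moran \cite{KLM} involve only two points, but each also carries a real coefficient computed from the whole sample. BHYY single out this need for unbounded precision as the drawback of such methods. Our lower bounds show that it cannot be removed while keeping the arity small. Other positive results restrict the instance, through margin or bit length \cite{KLMZ}, the distribution \cite{HKL}, or the set of normal directions \cite{Black}.

\paragraph{Active Learning with Enriched Queries:} We use the inference dimension framework of KLMZ. The region queries of Kontonis, Ma, and Tzamos \cite{KMT} give logarithmic query complexity in a different model, where one question concerns all points in a region. The lower bounds closest to ours are those of KLMZ for comparisons in $\R^3$ and of BHYY for gradient and Hessian signs in $\R^2$. Each treats one query set. We know of no earlier lower bound for these classes against all queries of a given arity, and of no earlier distribution-free learner for bivariate PTFs with $O(\log n)$ queries from a finite set whose arity is independent of the degree.

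\paragraph{Techniques:} The planar analysis is guided by Abhyankar's inequality for valuations \cite{Abh}, which suggests that polynomials in two variables have only two independent rates of growth. It ends with the standard fact that a perturbed identity matrix has high rank (see \cite{Alon}). Widely separated scales are a familiar way to control semialgebraic predicates \cite{BM}, and they appear in the lower bound of KLMZ. Theorem~\ref{thm:intro-arbitrary} combines hiding by interpolation, as in Shamir's secret sharing \cite{Shamir}, with Ramsey arguments in the spirit of the multiparty lower bounds of Chandra, Furst, and Lipton \cite{CFL}.

\subsection{Roadmap}
Section~\ref{sec:prelims} reduces all our claims to bounds on inference dimension. Section~\ref{sec:plane} treats two variables and Section~\ref{sec:space} treats three or more. Section~\ref{sec:arbitrary} proves the lower bound for arbitrary queries and completes Theorem~\ref{thm:main}.

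\section{Preliminaries}\label{sec:prelims}
\subsection{Learning with Enriched Queries}
A \emph{query set} is a finite set of queries that includes the label query. Its arity is the largest arity of a member. It may depend on $m$ and $d$, but not on the sample or the target. The learner may apply a query to any tuple of sample points, with repetition allowed. Signs take the three values $-,0,+$. We write $[n]=\{1,\ldots,n\}$.

\subsection{Inference Dimension}
It is convenient to describe inference dimension through its obstructions, which extend the star sets of Hanneke and Yang \cite{HY}.

\begin{definition}[Star]
A finite set $S\subset\R^m$ is a \emph{star} for a query set if there are $f\in H^m_d$ and $f_p\in H^m_d$, for $p\in S$, such that $f_p$ and $f$ give $p$ different labels but agree on every query on $S\setminus\{p\}$. The \emph{inference dimension} is the least $K$ for which there is no star of size $K$, or $\infty$ if there is no such $K$.
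\end{definition}

\begin{theorem}[{\cite{KLMZ}, in the form stated in \cite[Section 2.5]{BHYY}}]\label{thm:KLMZ}
Suppose the inference dimension is $K<\infty$, and at most $A$ queries can be asked about any $4K$ points. Then $q(n)=O(A\log n)$, and active PAC learning takes $O(A\log(N/\eps\delta))$ queries.
\end{theorem}

The perfect learner repeatedly samples $4K$ of the remaining points, asks all queries on them, and removes the points whose labels are now determined. It takes $O(\log n)$ rounds in expectation. The converse is also from \cite{KLMZ}, and we include the short argument.

\begin{lemma}\label{lem:star}
If a query set of arity $k$ has a star of size $n$, then $q(n)\ge n/k$. If also $\eps<1/n$, active PAC learning takes at least $(1-2\delta)n/k$ queries.
\end{lemma}
\begin{proof}
A run in which no query involves $p$ is the same under $f$ and $f_p$. So a perfect learner with target $f$ must involve every point. For the second claim, use the uniform distribution on the star, where error at most $\eps$ means no error. If the learner makes $q$ queries, some $p$ is involved with probability at most $qk/n$ under $f$. The outputs under $f$ and $f_p$ are then within $qk/n$ in total variation, so $qk/n\ge1-2\delta$.
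\end{proof}

\subsection{Separated Scales}
Both algebraic lower bounds use the following standard observation.

\begin{lemma}\label{lem:scales}
Let $U$ be an open ball, and take finitely many real-analytic functions $\Pi(a,e)$ on $U\times(-r,r)^k$. There are an integer $B\ge1$ and a dense open set $U'\subseteq U$ with the following property. For each $a^*\in U'$ there is $\epsilon>0$ such that every $\Pi$ has constant sign on the region
\[
\|a-a^*\|<\epsilon,\qquad 0<e_1<\epsilon,\qquad 0<e_{l+1}\le e_l^B\quad(1\le l<k).
\]
\end{lemma}
\begin{proof}
It suffices to treat one function $\Pi\not\equiv0$. Factor out the highest possible power $e_k^{\mu_k}$, set $e_k=0$ in the quotient, and repeat with $e_{k-1},\ldots,e_1$. This leaves an analytic function $c(a)\not\equiv0$. Near any $(a^*,0)$, for positive $e$ we have
\[
\frac{\Pi(a,e)}{e_1^{\mu_1}\cdots e_k^{\mu_k}}=c(a)+\sum_{l=1}^kO\Big(\frac{e_l}{e_1^{\mu_1}\cdots e_{l-1}^{\mu_{l-1}}}\Big).
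\]
If $B>\sum_l\mu_l$, each error term is $O(e_1)$ on the region. Take $U'=\{c\ne0\}$.
\end{proof}

\section{Active Learning Bivariate PTFs}\label{sec:plane}
\subsection{Upper Bound with Anchored Comparisons}
Let $d\ge2$, $N=\binom{d+2}2$, $M=10(N+2)$, and $\partial=\partial/\partial y$. An \emph{exponent} is a fraction whose numerator and denominator are at most $d^C$ in absolute value, where $C$ is a large absolute constant. For each exponent $s$, fix any weight function $w_s(p,o)$ within a factor of two of $|x(p)-x(o)|^s$.

\begin{definition}
The query set $Q_d$ consists of the label query and the following, for $0\le j\le d$ and all exponents $s$:
\begin{enumerate}
\item the sign of $\partial^jf(p)$;
\item whether $w_s(p,o)|\partial^jf(p)|\le(1+1/M)\,w_s(q,o)|\partial^jf(q)|$, answered ``no'' if $x(o)\in\{x(p),x(q)\}$;
\item the same queries with the coordinates exchanged.
\end{enumerate}
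\end{definition}

With exact weights these queries are algebraic: raise both sides to a suitable even power and clear denominators.

\begin{theorem}\label{thm:plane}
The inference dimension of $(\R^2,H^2_d)$ with respect to $Q_d$ is $d^{O(1)}$.
\end{theorem}

We will show that a large star has a large subset on which each $f_p$ is nearly proportional to one fixed function, except at $p$. A rank argument rules this out. If the values of $f$ resemble an algebraic function of $x$, anchored comparisons force the proportionality directly. Otherwise the values are governed by the vertical distance to a nearby root. The learner cannot measure that distance, but we show that it is nearly the same for $f$ and $f_p$ at almost all points. Comparing one derivative then controls the remaining factor.

\paragraph{Normalizing the star.} Take a star with polynomials $f$ and $f_p$. On its points where $f$ vanishes, the matrix $(f_p(q))$ is diagonal and nonsingular, so there are at most $N$ such points. Discard them and keep at least half of the rest, on which $f$ has one sign. Negating all the polynomials if needed, we may assume this sign is positive. Among any $n$ points, at least $\sqrt n$ have distinct $x$-coordinates or at least $\sqrt n$ have distinct $y$-coordinates. By symmetry, it therefore suffices to bound the size of a set $S$ with distinct $x$-coordinates such that
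\[
f>0\text{ on }S,\qquad f_p>0\text{ on }S\setminus\{p\},\qquad f_p(p)\le0,
\]
and $f_p$ agrees with $f$ on all queries on $S\setminus\{p\}$. Fix such a set. A polynomial is \emph{admissible on} $T\subseteq S$ if it is $f$, or is $f_p$ for some $p\in S\setminus T$.

\begin{lemma}\label{lem:rank}
Let $T\subseteq S$ and $v:T\to(0,\infty)$. Suppose there are numbers $\mu_p>0$ such that
\[
\Big|\frac{f_p(q)}{\mu_pv(q)}-1\Big|\le\frac1{N+2}\qquad\text{for all distinct }p,q\in T.
\]
Then $|T|\le N+1$.
\end{lemma}
\begin{proof}
Otherwise restrict to $N+2$ points. The matrix with entries $1-f_p(q)/(\mu_pv(q))$ has rank at most $N+1$. Its diagonal entries are at least $1$, so it is strictly diagonally dominant and hence nonsingular, a contradiction.
\end{proof}

\subsubsection{Tame Functions}
For positive quantities, write $u\asymp v$ if $|\log(u/v)|\le d^{O(1)}$. The constants hidden in $d^{O(1)}$ never depend on $C$. In each statement below, the constants in the conclusion depend only on those in the hypothesis, and $C$ need only exceed them. The statements are composed a bounded number of times, so one absolute $C$ works throughout.

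\begin{definition}[Tame Function]
A function $u:T\to(0,\infty)$ on $T\subseteq S$ is \emph{tame} if $T$ can be split into $d^{O(1)}$ parts, on each of which
\[
u(p)^b\asymp|\rho(x(p))|
\]
for some positive integer $b\le d^{O(1)}$ and some complex rational function $\rho$ of degree $d^{O(1)}$.
\end{definition}

Tameness is preserved by restriction, by $\asymp$, and by gluing $d^{O(1)}$ domains. It is also preserved by multiplying two functions, and by taking a rational power with numerator and denominator of size $d^{O(1)}$. The next lemma is the only place where anchored comparisons are used.

\begin{lemma}\label{lem:transfer}
Suppose $g$ is admissible on a nonempty set $T$ and $|\partial^jg|$ is tame on $T$. Then there are $o\in T$, a set $T'\subseteq T\setminus\{o\}$ with $|T|\le d^{O(1)}(|T'|+1)$, and a tame function $w$ on $T'$ such that:
\begin{enumerate}
\item $w|\partial^jf|$ is positive and varies by a factor of at most $1+1/M$ on $T'$;
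\item the same holds for $w|\partial^jf_p|$ on $T'\setminus\{p\}$, for every $p\in S\setminus\{o\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $u=|\partial^jg|$ and take a largest part from the definition of tameness. There $u^b\asymp c\prod_l|x-\theta_l|^{\pm1}$, with $d^{O(1)}$ factors. If $\theta$ is the $\theta_l$ nearest to $x$, the triangle inequality gives
\[
\tfrac12\max(|x-\theta|,|\theta-\theta_l|)\le|x-\theta_l|\le2\max(|x-\theta|,|\theta-\theta_l|)
\]
for all $l$. Classify the points by $\theta$ and by the number of $l$ with $|\theta-\theta_l|\le|x-\theta|$. There are $d^{O(1)}$ classes. On a largest one, $u\asymp c'|x-\theta|^{-s}$ for a constant $c'$ and a fraction $s$ with numerator and denominator of size $d^{O(1)}$. (If there are no factors, take $s=0$ and any non-real $\theta$.)

Let $o$ minimize $|x(o)-\theta|$ in this class. On the points with $|x-\theta|\le2|x(o)-\theta|$, we have $u\asymp c''$ for a constant $c''$. On the others, $|x-x(o)|$ is within a factor of two of $|x-\theta|$. Remove $o$ and keep the larger of the two sets, replacing $s$ by $0$ if it is the first. With $w=w_s(\cdot,o)$, the values of $\log(wu)$ on this set lie in an interval of length $d^{O(1)}$. Cut it into intervals of length $\log(1+1/M)$, and let $T'$ correspond to the most popular one.

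The function $w$ is tame. The polynomial $g$ answers ``yes'' to the comparison with parameters $j,s$ and anchor $o$ on every pair from $T'$, and $\partial^jg$ does not vanish there. Hence the same is true of $f$ on $T'$, and of $f_p$ on $T'\setminus\{p\}$ whenever $p\ne o$.
\end{proof}

\begin{corollary}\label{cor:few}
If $g$ is admissible and tame on $T$, then $|T|\le d^{O(1)}$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:transfer} with $j=0$, and then Lemma~\ref{lem:rank} to $T'$ with $v=1/w$.
\end{proof}

\subsubsection{Expanding at the Nearest Root}
Fix $g$ and $h$ admissible on $T$, possibly equal. Consider a point $p=(x,y)\in T$. If the univariate polynomial $(gh)(x,\cdot)$ has no complex root, then $g(p)=g(x,0)$. So $g$ is tame on the set of such points, and there are only $d^{O(1)}$ of them. We set them aside.

At every other point, let $\zeta$ be a complex root of $(gh)(x,\cdot)$ nearest to $y$, and put $r=|y-\zeta|>0$. Expand both polynomials at this root:
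\[
g(x,z)=\sum_{a=0}^dG_a\,(z-\zeta)^a,\qquad h(x,z)=\sum_{a=0}^dG'_a\,(z-\zeta)^a.
\]
The quantities $\zeta,r,G_a,G'_a$ are functions of $p$. Everything we prove for $g$ holds symmetrically for $h$.

\begin{lemma}\label{lem:taylor}
For each $a$, the function $|G_a|$ is tame on the set where it is nonzero.
\end{lemma}
\begin{proof}
Let $u=\partial^ag/a!$, so that $G_a=u(x,\zeta)$, and let $L=4d^2$. Modulo multiples of $gh$, the bivariate polynomials of degree at most $Ld$ span a space of dimension at most $2d(Ld+1)<\binom{L+2}2$. The products $x^iu^j$ with $i+j\le L$ are therefore linearly dependent modulo $gh$. Since $gh$ vanishes at $(x,\zeta)$, we get
\[
\sum_{j=0}^LR_j(x)\,G_a^{\,j}=0
\]
for fixed polynomials $R_j$ of degree at most $L$, not all zero.

At most $L$ of our points have $R_j(x)=0$ for all $j$, and we make each of them its own part. At any other point with $G_a\ne0$, the sum has a nonzero term. Its two largest terms, with indices $j<j'$ say, are then within a factor $L$ in absolute value. Thus $|G_a|^{j'-j}\asymp|R_j(x)/R_{j'}(x)|$. Partition the points by $(j,j')$.
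\end{proof}

Set $\xi=1/(100d^2M)$ and $\eta=\xi/(d\cdot d!)$. We say that $g$ has \emph{order} $a$ at $p$ if $a\ge1$ and
\[
|G_b|r^b\le\eta\,|G_a|r^a\qquad\text{for all }b\ne a.
\]
Write $(a)_j=a(a-1)\cdots(a-j+1)$. At such a point, differentiating the expansion gives
\[
(y-\zeta)^j\,\partial^jg(p)=G_a\,(y-\zeta)^a\big((a)_j+\xi_j\big),\qquad|\xi_j|\le\xi,
\]
for every $j\ge0$. In particular,
\begin{equation}\label{eq:order}
|\partial^jg(p)|=(1\pm\xi)\,(a)_j\,|G_a|\,r^{a-j}\qquad(0\le j\le a).
\end{equation}
Also $g\,\partial^2g/(\partial g)^2$ is within $5\xi$ of $1-1/a$ at $p$. Since $10\xi<1/d^2$, the order, when it exists, is determined by $g$ and $p$ and does not depend on the choice of $h$.

\begin{lemma}\label{lem:order}
At all but $d^{O(1)}$ points of $T$, both $g$ and $h$ have an order, and the two orders are equal.
\end{lemma}
\begin{proof}
Every root $\phi$ of $g(x,\cdot)$ satisfies $|y-\phi|\ge r$. On the circle $|z-\zeta|=r$ we therefore have $|z-\phi|\le3|y-\phi|$, and so $|g(x,z)|\le3^dg(p)$. Cauchy's estimates and the triangle inequality give
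\[
3^{-d}\max_a|G_a|r^a\le g(p)\le(d+1)\max_a|G_a|r^a.
\]
Suppose $g$ has no order at $p$, and let $a$ attain the maximum. If $a=0$, then $g(p)\asymp|G_0|$. Otherwise $|G_b|r^b\asymp|G_a|r^a$ for some $b\ne a$. Solving for $r$ gives
\[
g(p)\asymp|G_a|^{b/(b-a)}\,|G_b|^{a/(a-b)}.
\]
By Lemma~\ref{lem:taylor}, $g$ is tame on the points where it has no order. Corollary~\ref{cor:few} bounds their number, and likewise for $h$.

Now fix $a<b$, and let $T_{ab}$ be the set where $g$ has order $a$ and $h$ has order $b$. By \eqref{eq:order}, $|\partial^ag|\asymp|G_a|$ is tame on $T_{ab}$. Since $h$ is admissible on $T_{ab}$, Lemma~\ref{lem:transfer} gives a subset $T'$ with $|T_{ab}|\le d^{O(1)}(|T'|+1)$ on which $|\partial^ah|$ is tame. But $|\partial^ah|\asymp|G'_b|r^{b-a}$, so $r$ is tame on $T'$. Then $h\asymp|G'_b|r^b$ is tame on $T'$ as well, and Corollary~\ref{cor:few} gives $|T_{ab}|\le d^{O(1)}$. Sum over $a<b$, and repeat with $g$ and $h$ exchanged.
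\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Apply Lemma~\ref{lem:order} on $S$ with $g=h=f$. For some $a$, the set $T_0$ where $f$ has order $a$ satisfies $|S|\le d|T_0|+d^{O(1)}$. By \eqref{eq:order} and Lemma~\ref{lem:taylor}, $|\partial^af|$ is tame on $T_0$. Lemma~\ref{lem:transfer} gives $T\subseteq T_0$ with $|S|\le d^{O(1)}(|T|+1)$, and numbers $\mu_p>0$, such that
\begin{equation}\label{eq:ratio}
\mu_p\le\frac{|\partial^af_p(q)|}{|\partial^af(q)|}\le\Big(1+\frac1M\Big)^2\mu_p\qquad\text{for all distinct }p,q\in T.
\end{equation}

For each $p\in T$, apply Lemma~\ref{lem:order} to $f$ and $f_p$ on $T\setminus\{p\}$. Outside an exceptional set $Z_p$ of size at most $\Delta=d^{O(1)}$, the two polynomials have the same order. This order is $a$, since the order of $f$ does not depend on the second polynomial. At such a point $q$, equation \eqref{eq:order} shows that $f(q)/|\partial^af(q)|$ and $f_p(q)/|\partial^af_p(q)|$ both equal $(1\pm3\xi)r^a/a!$, with the same $r$. Together with \eqref{eq:ratio}, this gives
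\[
\Big|\frac{f_p(q)}{\mu_pf(q)}-1\Big|\le\frac3M\le\frac1{N+2}\qquad\text{for }q\in T\setminus(Z_p\cup\{p\}).
\]
Join each $p$ to the points of $Z_p$. The resulting graph on $T$ has average degree at most $2\Delta$, so it has an independent set of size at least $|T|/(2\Delta+1)$. Lemma~\ref{lem:rank} applies to this set with $v=f$. Hence $|T|\le(2\Delta+1)(N+1)$, and $|S|\le d^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-plane}]
There are $d^{O(1)}$ queries on $d^{O(1)}$ points, so Theorems~\ref{thm:KLMZ} and~\ref{thm:plane} give the query bounds. Once the derivative signs are known, each answer is a linear equation or a strict or weak linear inequality in the coefficients of $f$. With rounded weights, these constraints have $\poly(d,\ell)$ bits. Linear programming then decides in time $\poly(d,\ell)$ whether a given label is determined, and each round makes at most $n$ such tests.
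\end{proof}

If running time is not a concern, first derivatives are enough. The proof uses the compared quantities $|\partial^jg|$ only through \eqref{eq:order} and the fact that $j=0$ gives $|g|$. The quantities $|g|^{1-j}|\partial g|^j$ satisfy \eqref{eq:order} with $a^j$ in place of $(a)_j$ and $3d\xi$ in place of $\xi$, which still yields the final bound $3/M$. They can therefore be compared instead.

\subsection{Lower Bound for Two-Point Queries}
A third point is necessary, even when the decision boundary is a parabola.

\begin{theorem}\label{thm:pairs}
For $d\ge2$, every algebraic query set of arity at most two has infinite inference dimension on $(\R^2,H^2_d)$.
\end{theorem}
\begin{proof}
For $g\in H^1_2$, $t\in\R$, and $e\in\R^3$, consider the polynomial $y-g(x)$ and the points
\begin{equation}\label{eq:pair}
\big(t+e_1,\ g(t+e_1)+e_3\big),\qquad\big(t,\ g(t)+e_2e_3\big).
\end{equation}
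All queries on these two points are determined by the signs of finitely many polynomials in $a=(g,t)$ and $e$. Lemma~\ref{lem:scales} gives $a^*=(g^*,\theta)$, $B$, and $\epsilon$ such that all the answers are constant on the corresponding region.

Let $n\ge3$. Choose positive numbers $u_1,\ldots,u_n,\sigma$ in this order, each sufficiently small in terms of $B$, $\epsilon$, and its predecessors. For $i,j\in[n]$, define
\begin{gather*}
p_i=\big(\theta+u_i,\ g^*(\theta+u_i)+\sigma\sqrt{u_i}\big),\\
f_0=y-g^*(x),\qquad f_j=f_0+2\sigma u_j^{-3/2}(x-\theta)(x-\theta-2u_j).
\end{gather*}
Then $f_0(p_i)=\sigma\sqrt{u_i}$ and $f_j(p_i)=\sigma\sqrt{u_i}\,\psi(u_i/u_j)$, where $\psi(z)=1+2\sqrt z(z-2)$. We have $\psi(1)=-1$. On $(0,1/64]$ the values of $\psi$ lie in $[1/2,1]$, and on $[2,\infty)$ it is increasing and at least $1$. So $f_j(p_i)$ is negative for $i=j$ and positive otherwise.

Take $i<i'$ and $j\in\{0,\ldots,n\}\setminus\{i,i'\}$. The triple $(f_j,p_i,p_{i'})$ has the form \eqref{eq:pair} with
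\[
t=\theta+u_{i'},\qquad e_1=u_i-u_{i'},\qquad e_2=\frac{f_j(p_{i'})}{f_j(p_i)}\le2\sqrt{u_{i'}/u_i},\qquad e_3=f_j(p_i).
\]
The choice of the $u_i$ ensures $|t-\theta|<\epsilon/2$, $e_1<\epsilon$, and $e_2\le e_1^B$. The number $e_2$ does not depend on $\sigma$, while $e_3$ and $f_j-f_0$ are proportional to $\sigma$. So all these triples lie in the region from Lemma~\ref{lem:scales}. Thus $f_j$ and $f_0$ agree on every query that avoids $p_j$, and the $p_i$ form a star.
\end{proof}

\section{Beyond Bivariate PTFs}\label{sec:space}
\subsection{Upper Bound with Determinant Queries}
Arity $N$ suffices in every dimension, by an elimination argument of the kind used in point location \cite{Meiser}. Given functions $u_1,\ldots,u_r$ and a target $f$ in their span, a \emph{determinant query} of size $l\le r$ asks for the sign of
\[
\det\big(u_{i_1}(p_j),\ldots,u_{i_{l-1}}(p_j),f(p_j)\big)_{j=1}^l
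\]
for fixed indices $i_1,\ldots,i_{l-1}$. For $l=1$ this is the sign of $f(p_1)$. When the $u_i$ are the monomials, these queries are algebraic and have arity at most $N$.

\begin{proposition}\label{prop:det}
The inference dimension of $(\R^m,H^m_d)$ with determinant queries is $2^{O(N)}$.
\end{proposition}
\begin{proof}
Relax the definition of a star to require only that $f_p(p)$ and $f(p)$ have different three-valued signs. Let $s_r$ be the largest size of such a star, over all domains and all choices of $r$ functions. Then $s_0=0$. We show that $s_r\le9(s_{r-1}+1)$.

Split a star into nine classes by the signs of $u_r$ and $f$. A class on which $u_r=0$ is a star for $u_1,\ldots,u_{r-1}$. On any other nonempty class, we may negate functions so that $u_r>0$ and $f\ge0$. Let $o$ minimize $f/u_r$ on the class, and for any function $g$ write $g'=g-\frac{g(o)}{u_r(o)}u_r$. Then $f'\ge0$ on the class.

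Take $p\ne o$ in the class. If $f>0$ on the class, then $f_p(o)>0$ and $f_p(p)\le0$, so $f'_p(p)<0$. If $f=0$ on the class, then $f'=f$ and $f'_p=f_p$. In both cases $f'_p(p)$ and $f'(p)$ have different signs. By column operations, a determinant in the primed functions equals, up to a fixed nonzero factor, the original determinant with an extra row for $o$ and an extra column for $u_r$. So the class without $o$ is a star for $u'_1,\ldots,u'_{r-1}$.
\end{proof}

\subsection{Lower Bound for Algebraic Queries}
\begin{theorem}\label{thm:algebraic}
Let $m\ge3$ and $d\ge2$. Every algebraic query set of arity less than $\binom{m+d-1}{m}$ has infinite inference dimension on $(\R^m,H^m_d)$.
\end{theorem}

We place the sample very near the intersection of the decision boundary $P=0$ with a second hypersurface $Q=0$, and perturb $P$ by multiples of $Q$. A query on too few points cannot identify $Q$, so the values $Q(p_i)$ act as weights that it cannot see. The construction needs the intersection to have positive dimension, which is why it starts at $m=3$. Put $k=\binom{m+d-1}{m}-1$.

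\begin{lemma}\label{lem:config}
For every $n>k$, there are $P\in H^m_d$, $Q\in H^m_{d-1}$, and common real zeros $p_1,\ldots,p_n$ of $P$ and $Q$ such that:
\begin{enumerate}
\item at each $p_i$, we have $\partial P/\partial x_m\ne0$ and the Jacobian $\partial(P,Q)/\partial(x_{m-1},x_m)$ is invertible;
\item the first coordinates of $p_1,\ldots,p_n$ are strictly increasing;
\item $H^m_{d-1}$ interpolates arbitrary values at any $k$ of the points.
\end{enumerate}
\end{lemma}
\begin{proof}
We use a standard consequence of Bertini's theorem: for $m\ge3$, a general pair of complex forms of given positive degrees in $m+1$ variables generates a prime ideal \cite[Exercises II.8.4 and III.5.5]{Hart}. Here ``general'' refers to a nonempty Zariski-open set, and such a set meets every open set of real pairs. So we may choose a real pair $(P,Q)$ arbitrarily near $(x_m,x_{m-1})$ whose homogenizations in degrees $d$ and $d-1$ generate a prime ideal. Near the origin, their common real zeros form an analytic graph $Z$ over an open set in $(x_1,\ldots,x_{m-2})$, and condition 1 holds on $Z$.

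Suppose $R\in H^m_{d-1}$ vanishes on a nonempty open subset of $Z$. By the identity theorem it vanishes on an open piece of the complex variety, and by irreducibility on all of it. Its homogenization in degree $d-1$ therefore lies in the ideal, so $R$ is a scalar multiple of $Q$.

Now choose the $p_i$ one at a time. For any set of at most $k-1$ earlier points, the polynomials in $H^m_{d-1}$ vanishing there form a space of dimension at least two. Select one that is not a multiple of $Q$. Its zero set in $Z$ is closed and nowhere dense. Choose the next point outside these finitely many zero sets, with a larger first coordinate than before. The evaluation functionals at any $k$ of the points are then linearly independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algebraic}]
Start from the configuration in Lemma~\ref{lem:config}. We first move it to general position, and then perturb it into a star.

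Write $\bar p$ for the first $m-1$ coordinates of $p$. For a set $I=\{i_1<\cdots<i_k\}\subset[n]$, condition 1 shows that
\[
a=(f,\bar q_{1},\ldots,\bar q_{k}),\qquad e=(f(q_{1}),\ldots,f(q_{k}))
\]
are analytic local coordinates for $(f,q_1,\ldots,q_k)$ near $(P,p_{i_1},\ldots,p_{i_k})$. Take a chart of the form $U_I\times(-r,r)^k$. All queries on $q_1,\ldots,q_k$ are determined by the signs of finitely many analytic functions on it. Lemma~\ref{lem:scales} gives dense open sets $U'_I\subseteq U_I$ and an integer $B$, which we take to be the same for all $I$.

Let $\mathcal M$ be a small neighborhood of our configuration among the tuples $(P,Q,p_1,\ldots,p_n)$ with $P(p_i)=Q(p_i)=0$. Conditions 1--3 persist on $\mathcal M$. We claim that the projection $\pi_I:\mathcal M\to U_I$ onto $(P,(\bar p_i)_{i\in I})$ is an open map. Given a small change in these data, first adjust the last coordinate of each $p_i$, $i\in I$, so that $P$ vanishes there. Next use condition 3 to change $Q$ slightly so that it also vanishes at these points. Finally use condition 1 to move the other points slightly onto $P=Q=0$. This proves the claim.

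Each $\pi_I^{-1}(U'_I)$ is therefore dense and open in $\mathcal M$. Fix a configuration lying in all of them. Let $t_i$ be the first coordinate of $p_i$, and choose numbers $\tau_1<t_1<\tau_2<\cdots<\tau_n<t_n$. Put $w_1=1$ and $w_{i+1}=B(w_i+2n+1)$. For small $\sigma>0$, condition 1 gives points $p_i^\sigma$ that tend to $p_i$ as $\sigma\to0$, have first coordinate $t_i$, and satisfy
\[
Q(p_i^\sigma)=\sigma^{w_i},\qquad P(p_i^\sigma)=\sigma^{w_i+2(n-i)+2}.
\]
Define $f_0=P$ and $f_j=P+\sigma^{2(n-j)+1}(\tau_j-x_1)Q$ for $j\in[n]$. These lie in $H^m_d$, and
\[
f_j(p_i^\sigma)=\sigma^{w_i}\Big(\sigma^{2(n-i)+2}+(\tau_j-t_i)\,\sigma^{2(n-j)+1}\Big).
\]
For $i>j$ the first term dominates. For $i\le j$ the second dominates, and it is negative exactly when $i=j$. So for small $\sigma$ we have $f_j(p_j^\sigma)<0$, while
\[
\sigma^{w_i+2n+1}\le f_j(p_i^\sigma)\le\sigma^{w_i}\qquad(0\le j\le n,\ i\ne j).
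\]

Fix $I$ and $j\notin I$, allowing $j=0$, and let $(a,e)$ be the coordinates of $(f_j,(p_i^\sigma)_{i\in I})$. The last display gives $0<e_{l+1}\le e_l^B$. As $\sigma\to0$, we have $e_1\to0$, and $a$ tends to a point of $U'_I$ that does not depend on $j$. By Lemma~\ref{lem:scales}, $f_j$ and $f_0$ agree on all queries on these $k$ points once $\sigma$ is small. Every tuple of at most $k$ indices avoiding $j$ lies in such an $I$. Hence the points $p_i^\sigma$ form a star of size $n$.
\end{proof}

\section{Beyond Algebraic Queries}\label{sec:arbitrary}
\begin{theorem}\label{thm:arbitrary}
Let $m\ge5$, $d\ge1$, and $k=\binom{m+d-4}{d}$. Every query set of arity at most $k$ has infinite inference dimension on $(\R^m,H^m_d)$.
\end{theorem}

By Lemma~\ref{lem:star}, this implies Theorem~\ref{thm:intro-arbitrary}. Combine all the queries into one function $c(f;p_1,\ldots,p_k)$ with $r$ values, which we view as a coloring. Fix $n\ge k$. In this section $I$ denotes a tuple in $[n]^k$, and $j\notin I$ means that no entry of $I$ equals $j$.

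We handle three kinds of colorings in turn: those that see only the values of $f$, those that also see the first $m-1$ coordinates of the points, and those that see everything. Each step uses the following form of the Hales--Jewett theorem. Write $JF$ for the set of sums of $J$ elements of $F$, with repetition allowed.

\begin{lemma}[\cite{HJ}]\label{lem:HJ}
For all $A$ and $R$ there is an integer $J$ with the following property. Let $F$ be a subset of an abelian group with $0\in F$ and $|F|\le A$. Then every $R$-coloring of $JF$ has a monochromatic subset $b+s\cdot F=\{b+s\Delta:\Delta\in F\}$, with $b\in JF$ and $s\in[J]$.
\end{lemma}
\begin{proof}
Color each word in $F^J$ by the color of its sum, and take a monochromatic combinatorial line.
\end{proof}

The number $J$ does not depend on how large the elements of $F$ are. This lets us fix the sizes of all our families first and their accuracy $\eta\in(0,1)$ last.

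\subsection{Queries That See Only Values}
A \emph{flip pattern} is a list $E_0,\ldots,E_n\in\R^n$ with $E_j(j)\le-1$ for $j\in[n]$ and $E_j(i)\ge1$ whenever $i\ne j$. An \emph{$\eta$-design} is a flip pattern together with vectors $u_1,\ldots,u_n\in\R^3$ and linear forms $\ell_0,\ldots,\ell_n$ on $\R^3$ such that $|E_j(i)-\ell_j(u_i)|\le\eta$ for all $i,j$.

\begin{lemma}\label{lem:design}
There is $C_1=C_1(n,k,r)$ such that for every $\eta$, some family of at most $C_1$ $\eta$-designs has the following property. For any $r$-colorings $\chi_I$ of $\R^k$, one for each $I\in[n]^k$, some design in the family satisfies
\[
\chi_I\big((E_j(i))_{i\in I}\big)=\chi_I\big((E_0(i))_{i\in I}\big)\qquad\text{whenever }j\notin I.
\]
\end{lemma}
\begin{proof}
Combine the $\chi_I$ into one coloring $\chi$ of $\R^n$ with $R=r^{n^k}$ colors. By Lemma~\ref{lem:HJ} with $F=\{0,1\}^n$, there is $L$ such that every $R$-coloring of $\{0,\ldots,L\}^n$ has a monochromatic box $\prod_i\{a_i,a'_i\}$ with $a_i<a'_i$. Let $J$ be given by Lemma~\ref{lem:HJ} for sets of size $n^{n(2L+1)}$ and $R^{(L+1)^n}$ colors. Neither $L$ nor $J$ depends on $\eta$.

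\emph{The family.} Put $W_{n+1}=0$, and for $i=n,\ldots,1$ define
\[
D_i=J(W_{n+1}-W_{i+1})+2,\qquad W_i=W_{i+1}-(2L+1)D_i-\lceil\log_2(1/\eta)\rceil.
\]
Let $F$ consist of all integer arrays $(\Delta_{i,l})$, with $i\in[n]$ and $0\le l\le2L$, such that $\Delta_{i,l}\in\{W_j-W_{i+1}:i<j\le n+1\}$. Every $b\in JF$ has $0\le b_{i,l}\le D_i-2$. For $0\le a\le L$, set
\[
V_i(b,a)=\sum_{l=0}^{2a}(-1)^l\,2^{lD_i+b_{i,l}}.
\]
Each term is at least four times the previous one in absolute value. So $V_i(b,a)$ lies between $1$ and its last term.

There is one design for each choice of $b$ and $s\in[J]$ with $b+s\cdot F\subseteq JF$, and of a box $\prod_i\{a_i,a'_i\}$. The number of choices is bounded independently of $\eta$. Put $\alpha_i=V_i(b,a_i)$. Let $\lambda_i^+$ and $\lambda_i^-$ be the sums of $2^{lD_i+b_{i,l}}$ over the even and the odd $l\in(2a_i,2a'_i]$, respectively. For $j\in[n]$, let
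\[
Y_j(i)=\alpha_i+2^{s(W_j-W_{i+1})}\lambda_i^+-2^{s(W_{j+1}-W_{i+1})}\lambda_i^-.
\]
This is a linear form $\ell_j$ evaluated at $u_i=(\alpha_i,\,2^{-sW_{i+1}}\lambda_i^+,\,2^{-sW_{i+1}}\lambda_i^-)$. Let $\ell_0$ be the first coordinate. Define $E_0(i)=\alpha_i$ and
\[
E_j(i)=\begin{cases}Y_j(i)&i<j,\\ \alpha_i-\lambda_i^-&i=j,\\ \alpha_i&i>j.\end{cases}
\]
For $i\ge j$, the terms dropped from $Y_j(i)$ total at most $2^{W_i-W_{i+1}}(\lambda_i^++\lambda_i^-)\le\eta$, because $\lambda_i^++\lambda_i^-\le2^{(2L+1)D_i}$. Also $\lambda_j^-\ge4\alpha_j$, so $E_j(j)\le-1$.

Define $\Delta^j\in F$ as follows. For $i<j$ and $l>2a_i$, its entry is $W_j-W_{i+1}$ if $l$ is even and $W_{j+1}-W_{i+1}$ if $l$ is odd. All other entries are zero. Then
\begin{equation}\label{eq:digits}
V_i(b+s\Delta^j,a'_i)=E_j(i)\quad(i<j),\qquad V_i(b+s\Delta^j,a_i)=\alpha_i\quad(i\ge j).
\end{equation}
In particular $E_j(i)\ge1$ for $i\ne j$, so we have an $\eta$-design.

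\emph{The coloring.} Color $b\in JF$ by the function $(a_1,\ldots,a_n)\mapsto\chi\big(V_1(b,a_1),\ldots,V_n(b,a_n)\big)$. Choose $b+s\cdot F$ monochromatic, and then a box on which the common function is constant. Take the corresponding design. By \eqref{eq:digits}, replacing the $j$th coordinate of $E_j$ with $\alpha_j$ gives a vector with the same $\chi$-color as $E_0$. Tuples $I$ that avoid $j$ do not see this replacement.
\end{proof}

\subsection{Queries That Also See Positions}
An \emph{$\eta$-instance} is a flip pattern together with distinct points $q_1,\ldots,q_n\in\R^{m-1}$ and polynomials $\rho_0,\ldots,\rho_n\in H^{m-1}_d$ such that $|E_j(i)-\rho_j(q_i)|\le\eta$ for all $i,j$. We store the vectors $u_i$ in three coordinates and mask them with a polynomial in the other $m-4$.

\begin{lemma}\label{lem:instance}
There is $C_2=C_2(n,k,r)$ such that for every $\eta$, some family of at most $C_2$ $\eta$-instances has the following property. For any $r$-coloring $c'$ of $(\R^{m-1}\times\R)^k$, some instance in the family satisfies
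\[
c'\big((q_i,E_j(i))_{i\in I}\big)=c'\big((q_i,E_0(i))_{i\in I}\big)\qquad\text{whenever }j\notin I.
\]
\end{lemma}
\begin{proof}
Since $\dim H^{m-4}_d=k$, generic points $t_1,\ldots,t_n\in\R^{m-4}$ are distinct and allow interpolation by $H^{m-4}_d$ at any $k$ of them. Take the designs of Lemma~\ref{lem:design}. For each design and each $I$, choose $\Delta\in(H^{m-4}_d)^3$ with $\Delta(t_i)=u_i$ for all $i\in I$. Let $F$ consist of these maps and $0$. Let $J$ be given by Lemma~\ref{lem:HJ} for sets of size $C_1n^k+1$ and $r^{C_1(n+1)n^k}$ colors.

For each design, each $\gamma\in JF$, and each $s\in[J]$, include the instance with the same flip pattern and
\[
q_i=(t_i,\ \gamma(t_i)+su_i),\qquad\rho_j(t,y)=\ell_j(y-\gamma(t))/s.
\]
It is an $\eta$-instance because $\rho_j(q_i)=\ell_j(u_i)$. The number of instances is bounded independently of $\eta$.

Given $c'$, color $\gamma\in JF$ by the list of values $c'\big((t_i,\gamma(t_i),E_j(i))_{i\in I}\big)$ over all designs, all $j$, and all $I$. Choose $\gamma+s\cdot F$ monochromatic. For this $\gamma$ and $s$, and every design, $j$, and $I$, the choice of $F$ gives
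\[
c'\big((q_i,E_j(i))_{i\in I}\big)=c'\big((t_i,\gamma(t_i),E_j(i))_{i\in I}\big).
\]
Now apply Lemma~\ref{lem:design} to the colorings $\chi_I(e_1,\ldots,e_k)=c'\big((t_{i_l},\gamma(t_{i_l}),e_l)_{l=1}^k\big)$, where $I=(i_1,\ldots,i_k)$.
\end{proof}

\subsection{Queries That See the Polynomial}
A star consists of one sample and many polynomials. We will first find one polynomial and many samples, so that seeing the polynomial is of no use to a query. We then exchange the two roles, by coloring each sample with the set of all behaviors that polynomials have on it.

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
Let $J$ be given by Lemma~\ref{lem:HJ} for sets of size $C_2(n+1)+1$ and $2^{C_2(n+1)r^{n^k}}$ colors. Put $\eta=1/(2J)$ and take the family of Lemma~\ref{lem:instance}. Let $X\subset\R^{m-1}$ be the finite set of all points in its instances.

For an instance $\mathcal I$ and $0\le j\le n$, let $\Delta_{\mathcal I,j}\in\R^X$ equal $E_j(i)$ at each $q_i$ and equal $\rho_j$ elsewhere. It is within $\eta$ of $\rho_j$ on all of $X$. Let $F$ consist of these vectors and $0$.

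A vector $z\in\R^X$ and an instance determine a sample $p_i=(q_i,z(q_i))\in\R^m$. Color $z$ by the set of all triples $(\mathcal I,j,A)$, where $A:[n]^k\to[r]$, for which some $g\in H^m_d$ satisfies
\begin{equation}\label{eq:behavior}
g(p_i)<0\ \text{ for }i=j,\qquad g(p_i)>0\ \text{ for }i\ne j,\qquad c\big(g;(p_i)_{i\in I}\big)=A(I)\ \text{ whenever }j\notin I.
\end{equation}
Choose $b+s\cdot F$ monochromatic. Since $b\in JF$, there is $h\in H^{m-1}_d$ with $|b-h|\le J\eta=1/2$ on $X$. Put $f=x_m-h$. Extend $b$ by zero outside $X$, and define
\[
c'\big((v_l,e_l)_{l=1}^k\big)=c\Big(f;\ \big(v_l,\ b(v_l)+se_l\big)_{l=1}^k\Big).
\]
Let $\mathcal I$ be the instance that Lemma~\ref{lem:instance} provides for $c'$, and set $A(I)=c'\big((q_i,E_0(i))_{i\in I}\big)$.

Fix $j\in\{0,\ldots,n\}$ and consider the sample given by $\mathcal I$ and $z=b+s\Delta_{\mathcal I,j}$. There $f(p_i)=b(q_i)-h(q_i)+sE_j(i)$, which has the sign of $E_j(i)$. For $j\notin I$ we also have
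\[
c\big(f;(p_i)_{i\in I}\big)=c'\big((q_i,E_j(i))_{i\in I}\big)=A(I).
\]
So $(\mathcal I,j,A)$ belongs to the color of $z$, which is also the color of $b$.

Consequently, on the single sample $p_i=(q_i,b(q_i))$, there is a polynomial $g_j$ satisfying \eqref{eq:behavior} for every $j\in\{0,\ldots,n\}$, with the same $A$. For $j\ge1$, the polynomials $g_j$ and $g_0$ label $p_j$ differently and agree on all queries that avoid it. This sample is a star of size $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $m=1$ is from \cite{BHYY}. Theorems~\ref{thm:plane} and~\ref{thm:pairs} give $\kappa(2,d)=3$. For $m\ge3$, Theorem~\ref{thm:algebraic} and Proposition~\ref{prop:det} give
\[
\frac{d}{m+d}\,N=\binom{m+d-1}{m}\le\kappa(m,d)\le N.
\]
This proves the asymptotic statement, and the bound $N/5$ when $m\le4d$. If $m>4d$, then $m\ge9$ and $d/(m-3)\le1/3$. In that case Theorem~\ref{thm:arbitrary} gives
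\[
\kappa(m,d)>\binom{m+d-4}{d}=N\prod_{i=0}^3\frac{m-i}{m+d-i}\ge\Big(\frac34\Big)^4N>\frac N5.\qedhere
\]
\end{proof}

\end{document}
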